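# A Sharp Sample-Size Threshold for Hypergraph Representation Recovery with Hyperlink Random Effects

Claude

*Autonomous unpublished manuscript*

## Abstract

The hyperlink random-effects model describes a hypergraph by node embeddings and a distribution of latent hyperlink effects. Li, Wu, Xu and Zhu (2026) proved that marginal maximum likelihood recovers both, under an assumed separation of the population likelihood. For mixtures with unknown weights, their conditions require $m\gg n^3\log m$ hyperlinks on $n$ nodes. We prove that the same estimator is consistent as soon as $m\gg\sqrt n$, with no identifiability or separation assumption. The random effects may be discrete, singular or continuous, and their family may have growing dimension. The threshold is exact: for every $c>0$, there is a one-parameter family in which the estimated node parameters are inconsistent whenever $n\ge cm^2$. For categorical effects with free support points, Gaussian mixtures, and smooth score-based effects, we show that $m\gg\log n$ suffices.

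## 1 Introduction

A medical record, a recipe and a list of liked films are all subsets of a large collection of entities. A sample of such subsets is a hypergraph. Li et al. (2026) model it by giving each node an embedding and a degree parameter, and each hyperlink an unobserved random effect. Their Theorem 2.1 states that the maximizer of the marginal likelihood recovers the node parameters together with the random-effect distribution.

That guarantee has three limitations. First, it needs far more hyperlinks than nodes. Its explicit requirement is $n\log m=o(m)$, and its likelihood-gap condition typically strengthens this to $n^3\log m=o(m)$. Second, identifiability and the size of the gap are assumed. Third, the random-effect family must have fixed dimension, which excludes a score network that grows with the sample.

We determine how many hyperlinks the estimator needs. For general random-effect families the answer is $m\gg\sqrt n$, so the nodes may greatly outnumber the hyperlinks.

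### 1.1 Related work

**Marginal likelihood in high dimensions.** Apart from Li et al. (2026), the closest work is Cui and Xu (2026a). They obtain convergence rates and asymptotic normality for the node parameters under a fixed standard Gaussian working prior, in the regime $m^c\le n\le m^C$. Their true latent law may be any sub-Gaussian law, but it is not estimated. Their proof uses Laplace approximation, which is unavailable for discrete or singular priors. Our constraint $Z^{\star\top}U=0$ below is the alignment in their equation (9).

**Flexible latent distributions.** Cui and Xu (2026b) show that parameters giving exactly the same marginal law are close when $n$ is large. We use a qualitative version of this fact for nearby laws. Most of our work concerns sampling error, which for $n\gg m$ is too large for the usual density-estimation bounds to apply.

**Fixed effects and incidental parameters.** Chen, Li and Zhang (2019) and Wu, Xu and Zhu (2024) treat the latent effects as parameters, which gives a different estimator. In that approach, $n=o(m^2)$ appears as a sufficient condition for asymptotic normality of individual effects (Cui and Xu, 2026c). Numerous node parameters are incidental in the sense of Neyman and Scott (1948), as also noted in arXiv:2612.29610. We locate the point at which they can destroy consistency of marginal likelihood.

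### 1.2 Contribution and organization of the paper

We make three contributions. First, we prove consistency for general random-effect families when $n=o(m^2)$. Second, we show that this condition cannot be weakened. Third, we extend the range to $\log n=o(m)$ for the three standard specifications.

Section 2 states the first two results and Section 3 the third. Section 4 concludes. Formal conditions and all proofs are in the Appendix.

## 2 Representation Recovery via Marginal Likelihood

Node $i\in[n]$ has an embedding $z_i\in\mathbb R^d$ and a degree parameter $\alpha_i$. Write $w_i=(z_i^\top,\alpha_i)^\top$ and $W=(Z,\alpha)\in\mathbb R^{n\times(d+1)}$. For a random effect $f\in\mathbb R^d$, put $x=(f^\top,1)^\top$. With $\sigma$ the logistic function, an incidence vector $v\in\{0,1\}^n$ has conditional and marginal masses

$$
p_W(v\mid f)=\prod_{i=1}^n\sigma(w_i^\top x)^{v_i}\{1-\sigma(w_i^\top x)\}^{1-v_i},\qquad q_{W,P}(v)=\int p_W(v\mid f)\,dP(f).
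$$

The parameter $\vartheta=(W,P_\gamma)$ ranges over a set $\mathcal T_n$, and each $P_\gamma$ has mean zero and identity covariance. The truth is $\vartheta^\star=(W^\star,P^\star)$. Throughout, $d$ is fixed and $m,n\to\infty$.

Given hyperlinks $v_1,\dots,v_m$, let $\mathcal L(W,P)=\sum_j\log q_{W,P}(v_j)$. The estimator $\widehat\vartheta=(\widehat W,\widehat P)\in\mathcal T_n$ is a global maximizer, or more generally any estimator with

$$
\mathcal L(\widehat\vartheta)\ge\sup_{\mathcal T_n}\mathcal L-o_{\mathbb P}(m).\tag{1}
$$

Let $\mathsf W_p$ be the Wasserstein distance, and let $O^\top P$ be the law of $O^\top f$ under $P$. The loss is

$$
\operatorname{Err}(W,P)=\min_{O^\top O=I_d}\left\{\frac{\|ZO-Z^\star\|_F}{\sqrt n}+\frac{\|\alpha-\alpha^\star\|_2}{\sqrt n}+\mathsf W_2(O^\top P,P^\star)\right\}.
$$

**The likelihood gap.** Li et al. (2026) require $\sqrt{n\log m/m}=o(g_n(\varepsilon))$. Here $g_n(\varepsilon)$ is the infimum of $n^{-1}\mathrm{KL}(q_{\vartheta^\star}\|q_\vartheta)$ over parameters at distance at least $\varepsilon$ from the truth. In a mixture family, change the weights by a fixed amount and renormalize. The resulting law is $q_{W^\star,P'}$ with $\mathrm{KL}(P^\star\|P')\le C$. Data processing gives $g_n(\varepsilon)\le C/n$ for small $\varepsilon$, so their condition forces $n^3\log m=o(m)$.

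**Shared-representation recovery.** We keep their bounded node parameters and their marginal compatibility condition. In place of their assumptions on identification, likelihood regularity and the gap, we ask for light tails, an entropy bound on the family, and $Z^{\star\top}Z^\star\succeq c_0nI_d$. These are Assumptions A.1–A.3. The entropy bound holds for a Lipschitz family with $o(m/\log m)$ bounded parameters. Assumption A.4 says that $W^\star$ is an interior point.

**Theorem 2.1 (Recovery).** *Suppose Assumptions A.1–A.3 hold, and either*

1. *$n\log m=o(m)$, or*
2. *$n=o(m^2)$ and Assumption A.4 holds.*

*Then $\operatorname{Err}(\widehat\vartheta)\xrightarrow{\mathbb P}0$.*

Appendix A.1 translates this conclusion into recovery up to signs and convergence of $\widehat\gamma$. The next result shows that the range in part 2 is the largest possible.

**Theorem 2.2 (Sharpness).** *For every $c>0$ there are $\varepsilon_0>0$ and a model satisfying Assumptions A.1–A.4, with $d=1$ and a fixed one-parameter family of three-point laws, such that whenever $n\ge cm^2$,*

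$$
\mathbb P\left\{\min_{O=\pm1}\|\widehat ZO-Z^\star\|_F+\|\widehat\alpha-\alpha^\star\|_2\ge\varepsilon_0\sqrt n\right\}\longrightarrow1.
$$

The threshold comes from a balance of two terms. Fitting the node parameters raises the log-likelihood by order $n$. Almost all of this gain is common to the competing random-effect laws, and only a part of order $n/m$ can favor one of them. A wrong law can cost as little as order $m$. The two are comparable when $n\asymp m^2$.

The failure belongs to the estimator. In the example, discarding all but $m$ nodes restores consistency for $\gamma$, by Theorem 2.1.

## 3 Recovery under Different Random Effect Choices

The family in Theorem 2.2 cannot move its support points without changing its weights. The usual specifications do not have this restriction.

**Categorical random effects.** We say that *Condition C* holds if:

- every $P_\gamma$ has at most $K$ atoms, and $P^\star$ is a fixed law with exactly $K$ atoms;
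- Assumption A.4 remains true when the atoms of $P^\star$ are moved by at most $c_0$.

This covers the normalized $K$-class model at an interior truth.

**Gaussian mixture random effects.** We say that *Condition S* holds if:

- every $P_\gamma$ has a positive $C^1$ density $\pi_\gamma$ with $\|\nabla\log\pi_\gamma(f)\|_2\le C(1+\|f\|_2)$;
- $Z^\top Z\succeq cnI_d$ throughout $\mathcal T_n$.

Gaussian mixtures with bounded means and a common covariance bounded below satisfy the first requirement.

**Score-based random effects.** The first requirement of Condition S also holds when the last step of the sampler adds independent Gaussian noise with covariance bounded below. Indeed, the convolution of a law having bounded first moment with $\mathcal N(0,\tau^2I_d)$ has a score of at most linear growth (Polyanskiy and Wu, 2016, Proposition 2).

**Theorem 3.1.** *Suppose Assumptions A.1–A.4 hold, together with Condition C or Condition S. If $\log n=o(m)$, then $\operatorname{Err}(\widehat\vartheta)\xrightarrow{\mathbb P}0$.*

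## 4 Conclusion

Marginal likelihood recovers the representation in every model of our class exactly when $n=o(m^2)$. For the standard specifications, it does so for any subexponential number of nodes.

Several limitations remain. Our conditions replace those of Li et al. (2026) and are not implied by them. In particular, we use strong factors, exponential moments and, in the larger range, an interior truth. We do not obtain optimal convergence rates or prove that $\log n=o(m)$ is necessary in Theorem 3.1. We also do not show that a particular EM algorithm attains (1).

## A Theoretical Analysis

Constants $c,C$ do not depend on $m,n$ and may change between lines. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, and $\|W\|_{2,\infty}=\max_i|w_i|$. "Whp" means with probability tending to one.

### A.1 Conditions and Identifiability

The family and the truth may vary with $m$.

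**Assumption A.1 (Bounded normalized parameter space).** On $\mathcal T_n$, $\|W\|_{2,\infty}\le C_0$. Each $P_\gamma$ has mean zero and covariance $I_d$, and $\int e^{t|f|}dP_\gamma\le C_t$ for every $t>0$. For every fixed $a>0$, the family has an $m^{-a}$-net in $\mathsf W_1$ of size $e^{o(m)}$.

**Assumption A.2 (Marginal compatibility).** The $v_j$ are i.i.d. with mass function $q^\star=q_{W^\star,P^\star}$, and $\vartheta^\star\in\mathcal T_n$.

**Assumption A.3 (Strong factors).** $Z^{\star\top}Z^\star\succeq c_0nI_d$ for a constant $c_0>0$.

**Assumption A.4 (Interior node parameters).** If $\|W-W^\star\|_{2,\infty}\le c_0$, then $q_{W,P^\star}=q_\vartheta$ for some $\vartheta\in\mathcal T_n$.

Assumption A.4 concerns laws, so $(W,P^\star)$ may be renormalized before it is placed in $\mathcal T_n$. Assumption A.2 determines the law of the data. We may therefore assume in the proofs that $v_j$ is drawn from $p_{W^\star}(\cdot\mid f_j^\star)$, with $f_j^\star$ i.i.d. from $P^\star$.

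Let $\mathcal P_C$ consist of the images of the $P_\gamma$ under maps $f\mapsto Af+\mu$ with $\|A\|,|\mu|\le C$. This class inherits the exponential-moment and entropy bounds. Define the pseudometric

$$
\mathsf d\{(W,P),(W',P')\}^2=\inf n^{-1}\mathbb E|Wx-W'x'|^2,
$$

where the infimum is over couplings of $P$ and $P'$. It is a scaled Wasserstein distance between the laws of the logit vectors, so affine reparametrization leaves it unchanged.

**Lemma A.5 (Stable identification).**

(a) *If $\|W\|_{2,\infty}\le C$, $P\in\mathcal P_C$ and $\mathrm{TV}(q_{W,P},q^\star)\to0$, then $\mathsf d\{(W,P),\vartheta^\star\}\to0$.*

(b) *For $\vartheta\in\mathcal T_n$, $\operatorname{Err}(\vartheta)\le C\,\mathsf d(\vartheta,\vartheta^\star)$.*

*Proof.* (a) Couple $(f,v)$ and $(f^\star,v^\star)$ so that $v=v^\star$ whp. Put $\theta=Wx$ and $\theta^\star=W^\star x^\star$. The vectors $(W,W^\star)^\top\{v-\sigma(\theta)\}$ and $(W,W^\star)^\top\{v^\star-\sigma(\theta^\star)\}$ have second moments $O(n)$. Subtracting them on $\{v=v^\star\}$ gives

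$$
ce^{-C(|x|+|x^\star|)}|\theta-\theta^\star|^2\le(\theta-\theta^\star)^\top\{\sigma(\theta)-\sigma(\theta^\star)\}=O_{\mathbb P}(\sqrt n).
$$

Thus $|\theta-\theta^\star|^2/n\to0$ in probability. This variable is bounded by the uniformly integrable $C(|x|^2+|x^\star|^2)$, so its mean tends to zero.

(b) Take an optimal coupling and set $M=\mathbb E ff^{\star\top}$, so that $\|M\|\le1$. Then

$$
n\mathsf d^2=|\alpha-\alpha^\star|^2+\|Z\|_F^2+\|Z^\star\|_F^2-2\operatorname{tr}(Z^{\star\top}ZM).
$$

Over contractions, the trace is maximized at an orthogonal matrix $O$. Hence $n\mathsf d^2\ge|\alpha-\alpha^\star|^2+\|ZO-Z^\star\|_F^2$. Finally,

$$
Z^\star(O^\top f-f^\star)=(Z^\star-ZO)O^\top f+(Zf-Z^\star f^\star),
$$

which gives $\sqrt{c_0}\,\mathsf W_2(O^\top P,P^\star)\le2\mathsf d$. ∎

Part (a) holds along every deterministic sequence, so it also holds in probability for random $(W,P)$.

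**Signs and the parameter $\gamma$.** Suppose $Z^\top Z$ is diagonal with decreasing entries on $\mathcal T_n$, and the diagonal entries of $D^\star=Z^{\star\top}Z^\star/n$ are separated by a constant. If $\operatorname{Err}\to0$, Weyl's inequality gives $\widehat Z^\top\widehat Z/n-D^\star\to0$, and hence $D^\star O-OD^\star\to0$. So $O$ can be replaced by a sign matrix. If the sign convention selects the identity, and $\gamma\mapsto P_\gamma$ is a fixed continuous injection on a compact set, then $\widehat\gamma-\gamma^\star\to0$. This is the form of the conclusion in Li et al. (2026).

### A.2 Proof of Theorem 2.1

We first treat node parameters that range over a low-dimensional set. We then reduce the general problem to that case.

#### Low-dimensional node parameters

The first lemma bounds a Shtarkov sum. See Chardon, Pathak and Zhivotovskiy (2026) for such bounds in logistic regression and their use for likelihood ratios.

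**Lemma A.6.** *Let $p_t$ be the law of $N$ independent Bernoulli variables whose logits $\theta_l(t)$ are polynomials of degree at most two in $t\in\mathbb R^k$, with $k\le N$. Then $\sum_v\sup_tp_t(v)\le(8eN/k)^k$.*

*Proof.* Let $y_l$ be independent logistic variables. Then $p_t(v)$ is the probability that $(\theta_l(t)-y_l)_l$ has sign pattern $2v-1$. This is at most the probability that some $t$ produces that pattern. The sum is therefore at most the expected number of strict sign patterns. By Warren (1968), $N$ polynomials of degree at most $D$ in $k\le N$ variables have at most $(4eDN/k)^k$ such patterns. ∎

The next lemma uses the classical bracketing argument, as in Wong and Shen (1995).

**Lemma A.7.** *Let $n\le m^2$. Let $\mathcal W$ be a nonrandom set, bounded in $\|\cdot\|_{2,\infty}$, in an affine space of dimension $o(m/\log m)$. If a random pair $(W,P)\in\mathcal W\times\mathcal P_C$ satisfies $\mathcal L(W,P)\ge\mathcal L(\vartheta^\star)-o_{\mathbb P}(m)$, then $\mathsf d\{(W,P),\vartheta^\star\}\xrightarrow{\mathbb P}0$.*

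*Proof.* Take $\tau$-nets of $\mathcal W$ and $\mathcal P_C$ with $\tau=m^{-2d-7}$. Their product has size $N=e^{o(m)}$. Let $(W_0,P_0)$ be a net point within $\tau$ of $(W,P)$. Split the integral at $|f|=m^3$, and use $|\nabla_fp_{W_0}|\le Cn\,p_{W_0}$. This gives

$$
q_{W,P}(v)\le\bar q(v):=e^{2n\tau m^3}\Big\{q_{W_0,P_0}(v)+Cn\tau\sup_fp_{W_0}(v\mid f)\Big\}+Ce^{-m^3}.
$$

By Lemma A.6, $\sum_v\bar q(v)\le1+1/m$ for large $m$. Markov's inequality and a union bound show that whp every such bracket satisfies

$$
\prod_j\{\bar q(v_j)/q^\star(v_j)\}^{1/2}\le mN\Big(\sum_v\sqrt{\bar q\,q^\star}\Big)^m.
$$

The bracket of the random pair therefore has $\sum_v\sqrt{\bar q q^\star}\ge1-o_{\mathbb P}(1)$. By Cauchy–Schwarz, replacing $\bar q$ with $q_{W,P}$ lowers this sum by at most $m^{-1/2}$. So the total variation distance tends to zero, and Lemma A.5(a) applies. ∎

Lemmas A.7 and A.5(b) prove part 1 of the theorem. By passing to subsequences, it suffices to prove part 2 when $n\ge\sqrt m$.

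#### Localization

For now assume only $n\ge\sqrt m$ and $\log n=o(m)$. For $F=(f_1,\dots,f_m)$, put $\ell(W,F)=\sum_j\log p_W(v_j\mid f_j)$ and $\Delta_j=f_j-f_j^\star$. We pad $\Delta_j$ with a zero when it multiplies a vector in $\mathbb R^{d+1}$. Define

$$
\theta^\star_{ji}=w_i^{\star\top}x_j^\star,\quad \omega_{ji}=\sigma'(\theta^\star_{ji}),\quad \varepsilon_{ji}=v_{ji}-\sigma(\theta^\star_{ji}),\quad \xi_j=\sum_i\varepsilon_{ji}z_i^\star,\quad S_i=\sum_j\varepsilon_{ji}x_j^\star.
$$

Write $X\lessapprox Y$ if, for each fixed $a>0$, whp $X\le m^aY$ simultaneously for all free indices and parameters. The exponential moments give $e^{C|f_j^\star|}\lessapprox1$, hence $1/\omega_{ji}\lessapprox1$. Hoeffding's inequality gives $|\xi_j|\lessapprox\sqrt n$.

Let $\phi(t)=\log(1+e^t)$, $\psi(t)=\min(|t|^2,|t|)$, and

$$
B(\theta;t)=\phi(\theta+t)-\phi(\theta)-\sigma(\theta)t.
$$

As in Bach (2010), integrating $|\sigma''|\le\sigma'$ gives

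$$
\tfrac13\sigma'(\theta)\psi(t)\le B(\theta;t)\le\tfrac18t^2,\qquad e^{-|a|}B(\theta;t)\le B(\theta+a;t)\le e^{|a|}B(\theta;t).\tag{2}
$$

We need two preliminary facts. First, there is $c_1>0$ such that whp, for every $i$ and every unit vector $u$,

$$
\#\{j:\ |x_j^\star|\le C,\ (1-2v_{ji})u^\top x_j^\star\ge1/2\}\ge c_1m.\tag{3}
$$

Indeed, $\mathbb E(u^\top x_j^\star)^2=1$ and fourth moments are bounded. By Paley–Zygmund, the event $\{|u^\top x_j^\star|\ge1/2,\ |x_j^\star|\le C\}$ has probability at least $c$. On it, each value of $v_{ji}$ has conditional probability bounded below. The events in (3) form a VC class of fixed dimension. The failure probability is therefore at most $nm^Ce^{-cm}\to0$.

Second, partition $\mathbb R^d$ into cubes of side $n^{-1/2}$, and let $Q_j$ contain $f_j^\star$. For $f\in Q_j$, (2) shows that $\log p_{W^\star}(v_j\mid f)\ge\log p_{W^\star}(v_j\mid f_j^\star)-C(1+|\xi_j|/\sqrt n)$. Hence

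$$
\Lambda^\star:=\mathcal L(\vartheta^\star)-\ell(W^\star,F^\star)\ge\sum_j\log P^\star(Q_j)-O_{\mathbb P}(m)\ge-O_{\mathbb P}(m\log n).\tag{4}
$$

The last step uses $\mathbb E[-\log P^\star(Q_j)]\le C\log n$. To see this, bound the entropy by the cross-entropy against weights proportional to $e^{-|y|}$ on the cube centers $y$.

**Lemma A.8.** *Put $\zeta=m^{-2/5}$. Whp there are $\check W$ and $\check P\in\mathcal P_C$ such that*

$$
\|\check W\|_{2,\infty}\le C,\quad\|\check W-W^\star\|_F^2\le Cn\zeta,\quad\mathcal L(\check W,\check P)\ge\mathcal L(\widehat\vartheta),\quad\mathsf d\{(\check W,\check P),\widehat\vartheta\}^2\le C\zeta.
$$

*Proof. Step 1: the logits.* Let $J(\theta,\theta')=\{\phi(\theta)+\phi(\theta')\}/2-\phi\{(\theta+\theta')/2\}$. This function increases as $\theta$ moves away from $\theta'$, and it is at least $c\sigma'(\theta')\min(|\theta-\theta'|^2,1)$.

Condition on $F^\star$ and consider the logits $(w_i^\top x_j+\theta^\star_{ji})/2$, which are quadratic in $(W,F)$. By Lemma A.6, the supremum of their likelihood ratio against the truth has mean at most $e^{C(m+n)\log m}$. So whp, for all $W$ and $F$,

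$$
\tfrac12\{\ell(W,F)-\ell(W^\star,F^\star)\}+\sum_{i,j}J(w_i^\top x_j,\theta^\star_{ji})\le C(m+n)\log m.
$$

Let $\rho$ be the posterior law of $F$ under $\widehat\vartheta$. Then $\mathbb E_\rho\ell(\widehat W,F)=\mathcal L(\widehat\vartheta)+\mathrm{KL}(\rho\|\widehat P^{\otimes m})\ge\mathcal L(\widehat\vartheta)$. Let $\nu$ draw $F\sim\rho$ and an independent uniform index $j$, and set

$$
D_i=\mathbb E_\nu\min(|\widehat w_i^\top x_j-\theta^\star_{ji}|^2,1).
$$

Integrating against $\rho$ and using (1) and (4), we obtain $n^{-1}\sum_iD_i\lessapprox m^{-1/2}$. Thus $\sum_iD_i\le n\zeta$ whp.

*Step 2: coordinates.* For large $C$, the nodes with $D_i\le C\zeta$ satisfy $\sum z_i^\star z_i^{\star\top}\succeq(c_0n/2)I_d$. Choose $d$ of them successively, each with embedding at distance at least $\sqrt{c_0/2}$ from the span of the earlier ones. The resulting set $I$ has $\|(Z_I^\star)^{-1}\|\le C$. Define

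$$
Tf=(Z_I^\star)^{-1}(\widehat Z_If+\widehat\alpha_I-\alpha_I^\star)=:Af+\mu,\qquad\check x_j=((Tf_j)^\top,1)^\top.
$$

Then $\|A\|,|\mu|\le C$, and

$$
\mathbb E_\nu\min(|\check x_j-x_j^\star|^2,1)\le C\zeta.\tag{5}
$$

By (3) and Markov's inequality, for each $i$ and unit $u$,

$$
\nu\{(1-2v_{ji})u^\top\check x_j\ge1/4,\ \ |\check x_j-x_j^\star|\le C\sqrt\zeta\}\ge c_1/2.\tag{6}
$$

If $A$ were singular, all $\check x_j$ would be orthogonal to one unit vector, contradicting (6). So we can define $w_i^\circ$ by the identity $w_i^{\circ\top}\check x_j=\widehat w_i^\top x_j$. Taking $u$ parallel to $w_i^\circ-w_i^\star$ in (6) gives

$$
\min(|w_i^\circ-w_i^\star|^2,1)\le C(D_i+\zeta).\tag{7}
$$

*Step 3: large rows.* Call node $i$ large if $|w_i^\circ|>\max(8/c_1,C_0+1)$. By (7), at most $Cn\zeta$ nodes are large. Taking $u$ parallel to $w_i^\circ$ in (6) shows that a large node contributes at most $-mc_1|w_i^\circ|/8<-m\log2$ to $\mathbb E_\rho\ell(\widehat W,F)$.

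Let $W^0$ be $\widehat W$ with the large rows set to zero. Jensen's inequality gives

$$
\mathcal L(W^0,\widehat P)-\mathcal L(\widehat\vartheta)\ge\mathbb E_\rho\{\ell(W^0,F)-\ell(\widehat W,F)\}\ge0.
$$

Also $\mathsf d\{(W^0,\widehat P),\widehat\vartheta\}^2\le C\zeta$. Let $\check P$ be the image of $\widehat P$ under $T$. Set $\check w_i=0$ for large nodes and $\check w_i=w_i^\circ$ otherwise. This pair is a reparametrization of $(W^0,\widehat P)$, and (7) gives the Frobenius bound. ∎

#### Removing the noise in the node parameters

Now assume $\sqrt m\le n=o(m^2)$. Define the linearized error of the fit that knows $F^\star$:

$$
H_i=\sum_j\omega_{ji}x_j^\star x_j^{\star\top},\qquad\widetilde u_i=H_i^{-1}S_i,\qquad\widetilde w_i=w_i^\star+\widetilde u_i.
$$

By (3), whp $H_i\succeq cmI$ for all $i$. Let

$$
\mathcal U=\{U\in\mathbb R^{n\times(d+1)}:\ Z^{\star\top}U=0,\ \|U\|_{2,\infty}\le C,\ \|U\|_F^2\le Cn\zeta\}.
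$$

For a matrix $U$ with rows $u_i$, put

$$
\delta_{ji}=z_i^{\star\top}\Delta_j+u_i^\top x_j,\qquad\mathcal K_j(U,f_j)=\sum_iB(\theta^\star_{ji};\delta_{ji}),\qquad\mathcal K=\mathcal K(U,F)=\sum_j\mathcal K_j.
$$

Partition the nodes into at most $C\sqrt m$ groups within which the $w_i^\star$ have diameter at most $m^{-1/(2d+2)}$. Let $\Pi$ be the $n\times n$ projection that averages within groups.

**Lemma A.9.** *There is a deterministic $\eta\to0$ such that whp, for all $U\in\mathcal U$ and all $F$,*

$$
\Big|\ell(\widetilde W+U,F)-\ell(\widetilde W,F^\star)-\sum_j\xi_j^\top\Delta_j+\mathcal K\Big|\le\eta(\mathcal K+m),\tag{8}
$$

$$
\ell(W^\star+\Pi U,F)-\ell(W^\star,F^\star)\ge\sum_j\xi_j^\top\Delta_j-\mathcal K-\eta(\mathcal K+m).\tag{9}
$$

*Proof.* Call a term *negligible* if it is $o_{\mathbb P}(1)(\mathcal K+m)$ uniformly in $U$ and $F$.

*Step 1: curvature.* Since $Z^{\star\top}U=0$ and $|U\Delta_j|^2\le Cn|\Delta_j|^2$,

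$$
\sum_i\delta_{ji}^2=|Z^\star\Delta_j|^2+|Ux_j|^2\ge c(n|\Delta_j|^2+|Ux_j^\star|^2).
$$

We have $|\delta_{ji}|\le C(|x_j^\star|+|\Delta_j|)$ and $\psi(t)\ge t^2/(1+|t|)$. If $|\Delta_j|>1$, then also $|Ux_j^\star|^2\le Cn|x_j^\star|^2\psi(\Delta_j)$. Thus (2) gives

$$
\mathcal K_j\ge\kappa_j\{n\psi(\Delta_j)+|Ux_j^\star|^2\},\qquad\kappa_j=ce^{-C|f_j^\star|}.\tag{10}
$$

Sum over $j$, and use (3) and $\sqrt n|\Delta_j|\le1+n\psi(\Delta_j)$. We obtain

$$
n\sum_j\psi(\Delta_j)+m\|U\|_F^2\lessapprox\mathcal K,\qquad\sqrt n\sum_j|\Delta_j|\lessapprox\mathcal K+m.\tag{11}
$$

Next suppose $\tau\le1$, $|a|\le\tau$ and $|b|\le\tau|\Delta_j|$. Since $|\partial_tB|\le\min(|t|,1)$,

$$
|B(\theta;t+b)-B(\theta;t)|\le|b|\min(|t|+|b|,1)\le\tau\{2\psi(\Delta_j)+\psi(t)\}.
$$

Together with (2), this yields

$$
|B(\theta^\star_{ji}+a;t+b)-B(\theta^\star_{ji};t)|\lessapprox\tau\{B(\theta^\star_{ji};t)+\psi(\Delta_j)\}.\tag{12}
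$$

*Step 2: stochastic bounds.* Put $a_{ji}=\widetilde u_i^\top x_j^\star$ and $\varepsilon^\circ_{ji}=\varepsilon_{ji}-\omega_{ji}a_{ji}$. Then $\sum_j\varepsilon^\circ_{ji}x_j^\star=0$.

Condition on $F^\star$, on the whp event that all $H_i\succeq cmI$, $\max_j|x_j^\star|\le\log m$ and $\sum_j|x_j^\star|^4\le Cm$. Different nodes are then independent. Each $\widetilde u_i$ is centered and sub-Gaussian with scale $Cm^{-1/2}$, and has covariance $H_i^{-1}$. In particular,

$$
\mathbb E(\varepsilon^\circ_{ji}\widetilde u_i\mid F^\star)=\omega_{ji}H_i^{-1}x_j^\star-\omega_{ji}H_i^{-1}x_j^\star=0.
$$

The Marcinkiewicz–Zygmund inequality with arbitrarily high fixed moments, followed by union bounds, gives

$$
|\widetilde u_i|+|a_{ji}|\lessapprox m^{-1/2},\qquad\Big|\sum_i\omega_{ji}a_{ji}z_i^\star\Big|+\Big|\sum_i\varepsilon^\circ_{ji}\widetilde u_i\Big|\lessapprox\sqrt{n/m}.\tag{13}
$$

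Taking expectations also gives

$$
\sum_{i,j}a_{ji}^4=O_{\mathbb P}(n/m).\tag{14}
$$

Let $E$ be either $(\varepsilon_{ji})$ or $(\varepsilon^\circ_{ji})$. A matrix with independent, bounded, centered entries has norm at most $C(\sqrt m+\sqrt n)$ whp (Vershynin, 2018, Theorem 4.4.5). With (13), this gives $\|E\|\lessapprox\sqrt m+\sqrt n$ in both cases.

Let $U'$ be $U$ or $\Pi U$. Use the operator norm for rows with $|\Delta_j|\le1$, and $|\sum_iE_{ji}u_i'|\le Cn\sqrt\zeta$ for the others. By (11),

$$
\Big|\sum_{i,j}E_{ji}u_i'^\top\Delta_j\Big|\lessapprox(m^{-1/2}+n^{-1/2}+\sqrt\zeta)\mathcal K.\tag{15}
$$

This term is negligible.

*Step 3: proof of (8).* Put $b_{ji}=\widetilde u_i^\top\Delta_j$. Write $v_{ji}-\sigma(\theta^\star_{ji}+a_{ji})=\varepsilon^\circ_{ji}-r_{ji}$, where $|r_{ji}|\le\omega_{ji}a_{ji}^2$ whp. Then, exactly,

$$
\ell(\widetilde W+U,F)-\ell(\widetilde W,F^\star)=\sum_{i,j}(\varepsilon^\circ_{ji}-r_{ji})(\delta_{ji}+b_{ji})-\sum_{i,j}B(\theta^\star_{ji}+a_{ji};\delta_{ji}+b_{ji}).
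$$

By (11) and (12) with $\tau=m^{-1/3}$, the last sum is $\mathcal K$ plus a negligible term. Since $\sum_j\varepsilon^\circ_{ji}x_j^\star=0$,

$$
\sum_{i,j}\varepsilon^\circ_{ji}(\delta_{ji}+b_{ji})=\sum_j\xi_j^\top\Delta_j-\sum_{i,j}\omega_{ji}a_{ji}z_i^{\star\top}\Delta_j+\sum_{i,j}\varepsilon^\circ_{ji}(\widetilde u_i+u_i)^\top\Delta_j.
$$

The last two sums are negligible by (11), (13) and (15). So is $\sum|r_{ji}b_{ji}|\lessapprox nm^{-3/2}\sum_j|\Delta_j|$, because $nm^{-3/2}\le\sqrt{n/m}$.

For the remaining term, split at $|\delta_{ji}|=1$ and use (2) and (14):

$$
\sum|r_{ji}\delta_{ji}|\le\Big(3\mathcal K\sum a_{ji}^4\Big)^{1/2}+3\mathcal K\max a_{ji}^2\le\Big\{O_{\mathbb P}\Big(\frac{\sqrt n}{m}\Big)+o_{\mathbb P}(1)\Big\}(\mathcal K+m).
$$

This is negligible because $n=o(m^2)$. It is the only step for which $n\le m^2$ would not suffice.

*Step 4: proof of (9).* Let $S$ have rows $S_i^\top$. The left side of (9) equals

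$$
\sum_j\xi_j^\top\Delta_j+\langle\Pi S,U\rangle+\sum_{i,j}\varepsilon_{ji}(\Pi U)_i^\top\Delta_j-\mathcal K(\Pi U,F).
$$

We have $\mathbb E\|\Pi S\|_F^2\le Cm\operatorname{tr}\Pi\le Cm^{3/2}$. By (11), $|\langle\Pi S,U\rangle|\lessapprox m^{1/4}\sqrt{\mathcal K}$, which is negligible. The third term is negligible by (15).

Finally, $B$ is convex in its second argument. The $(j,i)$ term of $\mathcal K(\Pi U,F)$ is therefore at most the average, over $i'$ in the group of $i$, of

$$
B(\theta^\star_{ji};z_i^{\star\top}\Delta_j+u_{i'}^\top x_j)=B(\theta^\star_{ji'}+a;\delta_{ji'}+b).
$$

Here $|a|\le\tau$ and $|b|\le\tau|\Delta_j|$ whp, with $\tau=m^{-1/(2d+3)}$. Summing and using (11) and (12) shows that $\mathcal K(\Pi U,F)$ exceeds $\mathcal K$ by at most a negligible term. ∎

#### Integrating over the random effects

Define

$$
\Lambda_{U,P}(t)=\sum_j\log\int\exp\{\xi_j^\top(f-f_j^\star)-t\,\mathcal K_j(U,f)\}\,dP(f).
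$$

This function is convex in $t$, and $\Lambda_{0,P^\star}(1)=\Lambda^\star$. The next bound must be $O_{\mathbb P}(m)$, with no logarithmic factor, to reach the exact threshold.

**Lemma A.10.** *$\sup_{U\in\mathcal U,\,P\in\mathcal P_C}\Lambda_{U,P}(1/2)\le\Lambda^\star+O_{\mathbb P}(m)$.*

*Proof.* Whp, $|\xi_j|+\sqrt n\le\kappa_jn/2$ for all $j$. On this event, (10) gives

$$
\xi_j^\top\Delta_j-\tfrac12\mathcal K_j\le Y_j-\sqrt n|\Delta_j|,\qquad Y_j=\frac{(|\xi_j|+\sqrt n)^2}{2\kappa_jn}.
$$

Since $\mathbb EY_j\le C$, we have $\sum_jY_j=O_{\mathbb P}(m)$. Put $G_P(y)=\int e^{-\sqrt n|f-y|}dP(f)$. By (4), it remains to show that whp

$$
\sup_{P\in\mathcal P_C}\sum_j\log\frac{G_P(f_j^\star)}{P^\star(Q_j)}\le Cm.
$$

Take a $\tau$-net of $\mathcal P_C$ in $\mathsf W_1$, with $\tau=m^{-d-2}$. Each $G_P$ is at most $G_{P_0}+\sqrt n\tau$ for some net point $P_0$. For each $P_0$,

$$
\mathbb E\left[\frac{G_{P_0}(f_j^\star)+\sqrt n\tau}{P^\star(Q_j)}\mathbf 1\{|f_j^\star|\le\log m\}\right]\le\sum_Q\sup_{y\in Q}G_{P_0}(y)+C\sqrt n\,\tau(\sqrt n\log m)^d\le C.
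$$

By independence and Markov's inequality, the product of these $m$ variables exceeds $(eC)^m$ with probability at most $e^{-m}$. The net has $e^{o(m)}$ points, and whp all the indicators equal one. ∎

*Proof of Theorem 2.1, part 2.* Take the pair from Lemma A.8, and set

$$
M=(Z^{\star\top}\check Z)^{-1}Z^{\star\top}(\widetilde W-\check W),\qquad U=\check W+\check ZM-\widetilde W.
$$

By Assumption A.3 and (13), $\|M\|\le C\sqrt\zeta$ and $U\in\mathcal U$ whp. Since $(\widetilde W+U)x=\check Z(f+Mx)+\check\alpha$, there is $P\in\mathcal P_C$ for which $(\widetilde W+U,P)$ is an affine reparametrization of $(\check W,\check P)$.

Assumption A.4 applies to $\widetilde W$, by (13). Hence

$$
\mathcal L(\widetilde W+U,P)\ge\mathcal L(\widehat\vartheta)\ge\mathcal L(\widetilde W,P^\star)-o_{\mathbb P}(m).
$$

Exponentiate (8) and integrate over $F$, once for $(U,P)$ and once for $(0,P^\star)$. The common term $\ell(\widetilde W,F^\star)$ cancels, leaving

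$$
\Lambda_{U,P}(1-\eta)\ge\Lambda_{0,P^\star}(1+\eta)-o_{\mathbb P}(m).\tag{16}
$$

A convex function $\Lambda$ satisfies, for $1/2<t_1<t_2$,

$$
\Lambda(t_2)-\Lambda^\star\ge(1+\lambda)\{\Lambda(t_1)-\Lambda^\star\}-\lambda\{\Lambda(1/2)-\Lambda^\star\},\qquad\lambda=\frac{t_2-t_1}{t_1-1/2}.
$$

Apply this and Lemma A.10 to $\Lambda_{0,P^\star}$ with $(t_1,t_2)=(1,1+\eta)$. The right side of (16) is then at least $\Lambda^\star-o_{\mathbb P}(m)$. Apply them again to $\Lambda_{U,P}$ with $(t_1,t_2)=(1-\eta,1+\eta)$. This gives $\Lambda_{U,P}(1+\eta)\ge\Lambda^\star-o_{\mathbb P}(m)$.

Exponentiating and integrating (9) now yields

$$
\mathcal L(W^\star+\Pi U,P)\ge\mathcal L(\vartheta^\star)-o_{\mathbb P}(m).
$$

The set $W^\star+\Pi\mathcal U$ is nonrandom, bounded, and of dimension $O(\sqrt m)$. By Lemma A.7, $\mathsf d\{(W^\star+\Pi U,P),\vartheta^\star\}\xrightarrow{\mathbb P}0$. The matrices $W^\star+\Pi U$ and $\widetilde W+U$ differ by $O(\sqrt{n\zeta})$ in Frobenius norm. Lemma A.8 and the triangle inequality give $\mathsf d(\widehat\vartheta,\vartheta^\star)\xrightarrow{\mathbb P}0$, and Lemma A.5(b) completes the proof. ∎

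### A.3 Proof of Theorem 2.2

*Step 1: the model.* Fix $\kappa\in(0,1/8]$, to be chosen below. For $\gamma\in[-1,1]$, let $P_\gamma$ be the standardization of the law with atoms and weights

$$
(t_1,t_2,t_3)=(-1,(\gamma-\tfrac12)_+,1),\qquad\pi(\gamma)=(\tfrac14+\kappa\gamma,\ \tfrac14,\ \tfrac12-\kappa\gamma).
$$

Let $\mathcal T_n$ consist of all $(W,P_\gamma)$ with $\|W\|_{2,\infty}\le10$. Take $\gamma^\star=0$ and $w_i^\star=(\sqrt{11}/4,1/4)^\top$ for every $i$. The true logits at the three atoms are then $-1,0,1$. Assumptions A.1–A.4 hold.

Until Step 4 we use unstandardized coordinates, in which a node has logits $zt_k+\alpha$ and true parameter $(1,0)$. Condition on the class labels. We may assume that the class sizes satisfy $m_k/m\to\pi_k(0)$. Let $Y_{ki}\sim\mathrm{Bin}(m_k,p_k)$ count the inclusions of node $i$ in class $k$, where $p_k=\sigma(k-2)$. Write $\ell^h(W)$ for the log-likelihood given the true labels when the atoms are $(-1,h,1)$.

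Let $\bar W$ maximize $\ell^0$, with each row restricted to a fixed disc that contains all feasible rows for all $\gamma$. Set $w_i'=\bar w_i$ if $|\bar w_i-(1,0)|\le1$, and $w_i'=(1,0)$ otherwise. Then $W'$ is feasible for every $\gamma$.

Strong concavity gives $|\bar w_i-(1,0)|\le C|S_i|/m$, where $S_i$ is the score at the truth. So $w_i'\ne\bar w_i$ has probability at most $Ce^{-c'm}$, and Markov's inequality gives

$$
\ell^0(\bar W)-\ell^0(W')=o_{\mathbb P}(n/m).\tag{17}
$$

*Step 2: a biased residual.* We use a second-order residual expansion in the manner of Cox and Snell (1968). Drop the node index, and put

$$
x_k=(k-2,1)^\top,\quad\omega_k=m_kp_k(1-p_k),\quad H=\sum_k\omega_kx_kx_k^\top,
$$

$$
\delta_k=x_k^\top w'-(k-2),\qquad R_k=Y_k-m_k\sigma(x_k^\top w').
$$

The errors $\delta_k$ are $O(m^{-1/2})$ in every $L^p$. Taylor's formula gives

$$
R_k=Y_k-m_kp_k-\omega_k\{\delta_k+\tfrac12(1-2p_k)\delta_k^2\}+O(m|\delta_k|^3).\tag{18}
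$$

Outside an exponentially unlikely event, the likelihood equations $\sum_kR_kx_k=0$ hold. They say that $R_1=R_3=-R_2/2$. With (18), they also give $w'-(1,0)^\top=H^{-1}S+O(1/m)$ in every $L^p$. Therefore

$$
\mathbb E(\delta_3^2-\delta_1^2)=4\,\mathbb E(z'-1)\alpha'=-\frac{4(\omega_3-\omega_1)}{\det H}+O(m^{-3/2}).
$$

Divide (18) by $\omega_k$, combine the three equations with coefficients $(1,-2,1)$, and take expectations. Since $\delta_1-2\delta_2+\delta_3=0$, $p_2=1/2$ and $p_1=1-p_3$, we obtain

$$
\Big(\frac1{\omega_1}+\frac4{\omega_2}+\frac1{\omega_3}\Big)\mathbb ER_2=\frac{4(2p_3-1)(\omega_3-\omega_1)}{\det H}+O(m^{-3/2}).
$$

As $\omega_3/\omega_1\to2$, it follows that $\mathbb ER_2\to\beta$ for an absolute constant $\beta>0$.

The linear parts of $R_2$ and $w'-(1,0)^\top$ are $Y_2-m_2p_2-\omega_2x_2^\top H^{-1}S$ and $H^{-1}S$, and these are uncorrelated. Hence $\mathbb ER_2(z'-1)=O(m^{-1/2})$. Also $\operatorname{Var}(R_2z')=O(m)$ and $m/n\to0$. Independence across nodes gives

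$$
n^{-1}\sum_iR_{2i}z_i'\xrightarrow{\mathbb P}\beta.
$$

*Step 3: a competing parameter.* The derivative of $\ell^h(W')$ at $h=0$ is $\sum_iR_{2i}z_i'$, and its second derivative is at least $-mn$. Take $h=\beta/m$ and $\gamma'=1/2+h$. Keep only the true label in each mixture. The chi-square bound gives $\sum_km_k\log\{m_k/(m\pi_k(\gamma'))\}\le8\kappa^2m$ for large $m$. With (17), we obtain

$$
\sup_{\mathcal T_n}\mathcal L\ge\ell^0(\bar W)+\sum_km_k\log\frac{m_k}m+\Big\{\frac{\beta^2}2-o_{\mathbb P}(1)\Big\}\frac nm-8\kappa^2m.\tag{19}
$$

Choose $\kappa$ so that $8\kappa^2\le c\beta^2/4$, where $c$ is the constant in the theorem.

*Step 4: accurate node parameters cannot attain (19).* Return to standardized coordinates. Suppose the node error in the theorem is below $\varepsilon_0\sqrt n$, with sign $O$. Uniformly in $j$ and bounded $f$,

$$
\frac1n\log\frac{p_{\widehat W}(v_j\mid f)}{p_{W^\star}(v_j\mid f_j^\star)}=-B\{\theta^\star_{j1};z_1^\star(Of-f_j^\star)\}+O(\varepsilon_0)+o_{\mathbb P}(1).
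$$

By (1), $\mathcal L(\widehat\vartheta)\ge\ell(W^\star,F^\star)-Cm$ whp. Each true atom must therefore lie within $C\sqrt{\varepsilon_0}$ of an atom of $O\widehat P$.

The atoms of a standardized three-point law determine its weights continuously, through a Vandermonde system. So the ordered weights of $O\widehat P$ are close to $(1/4,1/4,1/2)$. For small $\varepsilon_0$, this forces $O=1$, since $\pi_3(\gamma)\ge3/8$. It also forces $|\widehat\gamma|<1/2$.

The same display shows that wrong labels contribute a relative amount $e^{-c'n}$ to each mixture. Hence

$$
\mathcal L(\widehat\vartheta)\le\ell^0(\bar W)+\sum_km_k\log(m_k/m)+o(1).
$$

This falls short of (19) by at least $\{c\beta^2/4-o_{\mathbb P}(1)\}m$. By (1), the supposed event has probability tending to zero. ∎

### A.4 Proof of Theorem 3.1

By Theorem 2.1 we may assume $n\ge m^{3/2}$. Take $(\check W,\check P)$ from Lemma A.8. By that lemma and Lemma A.5(b), it suffices to show that $\mathsf W_2(\check P,P^\star)\xrightarrow{\mathbb P}0$.

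*Step 1: hyperlink likelihoods.* Suppose $\|W\|_{2,\infty}\le C$ and $\|W-W^\star\|_F^2\lessapprox n\zeta$. The concave function $f\mapsto\log p_W(v_j\mid f)$ has gradient $\lessapprox n\sqrt\zeta$ at $f_j^\star$. On the ball $|f-f_j^\star|\le m^{-1/6}$, its negative Hessian is $(1+o(1))\Sigma_j$, where

$$
\Sigma_j=\sum_i\omega_{ji}z_i^\star z_i^{\star\top},\qquad\|\Sigma_j\|\le Cn,\qquad\|\Sigma_j^{-1}\|\lessapprox1/n.
$$

Its maximizer is therefore at distance $\lessapprox\sqrt\zeta$ from $f_j^\star$. By concavity, its values outside the ball are below the maximum by at least $nm^{-1/3-o(1)}$.

*Step 2: refitting the nodes.* Suppose $\max_j|\Delta_j|\lessapprox\sqrt\zeta$. The part of $\ell(\cdot,F)$ belonging to node $i$ has gradient at most $|S_i|+m^{1+o(1)}\sqrt\zeta$ at $w_i^\star$. By (3), its negative Hessian is at least $cmI$ on the unit ball about $w_i^\star$.

Hoeffding's inequality and $\log n=o(m)$ give $\max_i|S_i|=o_{\mathbb P}(m)$. Also $\sum_i|S_i|^2=O_{\mathbb P}(mn)$. Thus whp the unconstrained maximizer $W^+$ of $\ell(\cdot,F)$ exists, and

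$$
\|W^+-W^\star\|_{2,\infty}=o_{\mathbb P}(1),\qquad\|W^+-W^\star\|_F^2\lessapprox n\zeta.
$$

*Step 3: Condition C.* By (5), each atom of $P^\star$ has an atom of $\check P$ within $C\sqrt\zeta$. This accounts for all atoms of $\check P$. Let $f_j$ be the one near $f_j^\star$, and let $k_j$ be its label. Step 1 gives

$$
q_{\check W,\check P}(v_j)\le p_{\check W}(v_j\mid f_j)(\check\pi_{k_j}+e^{-\sqrt n}).
$$

Let $P^+$ have these atoms and the true weights. Then $\mathcal L(W^+,P^+)\ge\ell(\check W,F)+\sum_j\log\pi^\star_{k_j}$. Condition C makes this pair an admissible competitor, so (1) and Lemma A.8 give

$$
\frac1m\sum_j\log\frac{\check\pi_{k_j}+e^{-\sqrt n}}{\pi^\star_{k_j}}\ge-o_{\mathbb P}(1).
$$

The label frequencies converge to $\pi^\star$, so this forces $\check\pi\to\pi^\star$. The atoms also converge, which proves the claim.

*Step 4: Condition S.* In the notation of Lemma A.8, $\widehat z_i=A^\top z_i^\circ$. Separating large nodes from the others gives, for every unit vector $y$,

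$$
cn\le|\widehat Zy|^2\le Cn|Ay|^2+Cn\zeta.
$$

So $\|A^{-1}\|\le C$. The densities $\check\pi$ and $\pi^\star$ therefore belong to a class satisfying

$$
|\log\pi(0)|\le C,\qquad|\nabla\log\pi(f)|\le C(1+|f|).
$$

The first bound follows from the second, because at least half of the mass lies in a fixed ball.

On the balls of Step 1, $\log\pi$ varies by $o(1)$ and is at least $-C\log^2m$. The integral outside each ball is thus negligible. Gaussian integration inside gives, uniformly over this class and over $W$ as in Step 1,

$$
\mathcal L(W,P)=\max_F\ell(W,F)+\sum_j\log\pi(f_j^\star)-\frac12\sum_j\log\det\Sigma_j+c_dm+o_{\mathbb P}(m),
$$

where $c_d$ depends only on $d$.

Apply Step 2 to the maximizer of $\ell(\check W,\cdot)$. Then $\max_F\ell(W^+,F)\ge\max_F\ell(\check W,F)$, and Assumption A.4 makes $(W^+,P^\star)$ an admissible competitor. Comparing the two expansions yields

$$
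\frac1m\sum_j\log\frac{\check\pi(f_j^\star)}{\pi^\star(f_j^\star)}\ge-o_{\mathbb P}(1).
$$

The log densities in the class are equicontinuous on compact sets and have envelope $C(1+|f|^2)$. They therefore obey a uniform law of large numbers, and $\mathrm{KL}(P^\star\|\check P)\xrightarrow{\mathbb P}0$. Pinsker's inequality and the bounded fourth moments give $\mathsf W_2(\check P,P^\star)\xrightarrow{\mathbb P}0$. ∎
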